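\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,tcolorbox}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\U}{\mathcal U}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\lead}{lead}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Po}{Po}

\title{From Asymptotics to Finite Budgets:\\ A Sharp Uniform Lock-Time Law for LLM Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A plurality vote over $B$ LLM responses can stop once the remaining calls cannot change its winner. Li and Li proved a law of large numbers for this lock time, and a central limit theorem for a fixed response law on a finite universe with a unique mode and a unique runner-up. We remove these restrictions and determine the exact order of the approximation error. For every iid law on a countable universe and every budget, we compare the lock time with a distribution defined by the two largest coordinates of a Gaussian vector. Among laws with modal probability $p_1$, the worst Kolmogorov error is $\min\{1,[\log^{3/2}(e/p_1)+\log(e+\lambda)]/\sqrt\lambda\}$ up to absolute constants, where $\lambda=Bp_1(1-p_1)$. For a fixed law we obtain the limit under every pattern of ties, at the optimal rate $B^{-1/2}$. A Poisson approximation covers laws too diffuse for the Gaussian one. Finally, no sequential procedure that matches plurality's accuracy for every iid law and every gold answer can stop before the lock time, even if it randomizes and may exceed the budget.
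\end{abstract}

\section{Introduction}

Self-consistency draws several responses from a language model and returns the most frequent answer \citep{wang}. With a budget of $B$ calls, the output is often settled early, because the leader's advantage exceeds the number of calls left. \citet[Theorem 5.3]{li} studied the first such time $\tau_B$ under iid calls. They showed that $\tau_B\ge B/2$ always and that $\tau_B/B\to1/(1+m)$ almost surely, where $m$ is the difference between the two largest answer probabilities. They also proved asymptotic normality for a finite universe with a unique mode and a unique runner-up.

That limit has no error bound, and it cannot hold uniformly. For example, give the top two answers probabilities $1/2$ and $1/4$. If the other calls abstain, $\tau_B$ has mean about $0.8B$ and standard deviation about $0.59\sqrt B$. If they all vote for a third answer, the margin is the same, but the mean rises by about $0.20\sqrt B$. At any given budget, a sufficiently close third answer has the same effect as a tied one. Open-answer tasks can have many such rivals and a long tail of rare answers. We therefore ask:

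\begin{tcolorbox}[colback=white,colframe=white]
\emph{What is the lock-time distribution for an arbitrary response law at a given budget, how accurate is its Gaussian description, and can an equally accurate procedure stop sooner?}
\end{tcolorbox}

Our answer is a \textbf{uniform lock-time law}. Locking is governed by the difference between the two largest vote counts. We replace the counts by a Gaussian vector and let that vector decide which two answers are on top. The resulting approximation needs no separation between answers and no bound on their number. Its worst-case error has two logarithmic terms. One comes from rare answers that compete for second place, and the other from answers that compete for first place.

The paper makes three contributions:
\begin{itemize}
\item \textbf{A finite-budget law with exact error order.} We prove a concentration inequality and a Berry--Esseen bound for every response law. The worst-case bound is attained, up to absolute constants, at every budget and every modal probability (Theorem~\ref{thm:main}).
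\item \textbf{Ties and diffuse laws.} We identify all fixed-law limits and their convergence rate (Corollary~\ref{cor:limit}). The earlier central limit theorem is the case without ties. Below the threshold for Gaussian approximation, independent Poisson counts describe the savings (Proposition~\ref{prop:sparse}).
\item \textbf{Optimality among sequential procedures.} The bound $\tau_B\ge B/2$ limits rules that reproduce the output on every continuation. We show that $\tau_B$ is a pathwise lower bound even for procedures that only match plurality's accuracy for every iid law and gold answer (Theorem~\ref{thm:optimal}).
\end{itemize}

\section{A Lead-Based View of Decision Locking}

\subsection{Vote Counts and the Certificate}

We use the model of \citet{li} with a countable answer universe $\U$ of size $K\in\{2,3,\ldots,\infty\}$. Calls are iid with law $p$ on $\U\cup\{\bot\}$, where the abstention $\bot$ costs a call and casts no vote. Let $V_N(a)$ count the votes for $a$ in the first $N$ calls. Plurality breaks ties by an injective priority $\kappa$ and returns $\bot$ if nobody voted. Put $\delta_{a,w}=\one\{\kappa(a)>\kappa(w)\}$. A prefix $N<B$ is \emph{certified} if some answer $w$ satisfies
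\begin{equation}
V_N(w)-V_N(a)\ge B-N+\delta_{a,w}\qquad\text{for all }a\ne w.
\label{eq:cert}
\end{equation}
The lock time $\tau_B$ is the first certified prefix, or $B$ if there is none. The open-universe time $\tau_B^\circ$ also requires $V_N(w)>B-N$.

For a bounded vector $x$ indexed by $\U$, define
\[
\lead(x)=\sup_w\inf_{a\ne w}(x_w-x_a).
\]
For counts, this is the largest count minus the second largest. The map is $2$-Lipschitz in the supremum norm.

\begin{lemma}[Locking through the lead]
\label{lem:sandwich}
For every integer $1\le n\le B$,
\[
\{\lead(V_n)\ge B-n+1\}\subseteq\{\tau_B^\circ\le n\}\subseteq\{\tau_B\le n\}\subseteq\{\lead(V_n)\ge B-n\}.
\]
\end{lemma}

The distribution of the stopping time is thus controlled by counts at a single deterministic time (proof: Appendix~\ref{app:conc}).

\subsection{The Gaussian Lead}

Call the two most probable answers $1$ and $2$, with $p_1\ge p_2$, and put $m=p_1-p_2$. We assume $0<p_1<1$, since otherwise the lock time is deterministic. With independent standard normal variables $g_a$, set
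\[
Z_a=\sqrt{p_a}\,g_a-p_a\sum_{b\in\U\cup\{\bot\}}\sqrt{p_b}\,g_b,
\qquad X_x=(xp_a+\sqrt x\,Z_a)_{a\in\U}\quad(x\ge0).
\]
Then $X_n$ has the mean and covariance of $V_n$, and $\E\|Z\|_\infty^2\le\sum_ap_a\le1$. The Gaussian prediction and its error are
\[
F_B(x)=\Pr\{x+\lead(X_x)\ge B\},\qquad
\Delta_B(p)=\sup_{x\ge0}\bigl|\Pr(\tau_B\le x)-F_B(x)\bigr|.
\]
Three quantities enter the error bound:
\[
\lambda=Bp_1(1-p_1),\quad h=\#\{a\in\U:p_a\ge p_1/2\},\quad
L=\log\Bigl(e+\min\Bigl\{K,\frac{1-p_1}{p_2},B(1-p_1)\Bigr\}\Bigr).
\]
Here $\lambda$ is the variance of the modal count, $h$ counts plausible leaders, and $e^L$ is an effective number of rivals. Division by zero gives $\infty$. Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences.

\section{A Uniform Lock-Time Law}

\subsection{Finite-Budget Error and Its Exact Order}

\begin{theorem}[Uniform lock-time law]
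\label{thm:main}
Let calls be iid on a countable universe, with $0<p_1<1$, and let $B\ge1$.

(i) For every $t>0$,
\[
\Pr\Bigl\{\Bigl|\tau_B-\frac B{1+m}\Bigr|\ge t+1\Bigr\}\le4e^{-t^2/(8B)}.
\]

(ii) The Gaussian prediction satisfies
\[
\Delta_B(p)\le C\,\frac{L\sqrt{\log(eh)}}{\sqrt\lambda}.
\]

(iii) For $\alpha\in(0,1)$ and $\lambda=B\alpha(1-\alpha)$, put
\[
R(B,\alpha)=\min\Bigl\{1,\ \frac{\log^{3/2}(e/\alpha)+\log(e+\lambda)}{\sqrt\lambda}\Bigr\}.
\]
Taking the supremum over all universes and all laws with $p_1=\alpha$,
\[
c\,R(B,\alpha)\le\sup\Delta_B(p)\le C\,R(B,\alpha).
\]
Finite universes with arbitrary tie priorities suffice for the lower bound.

All three parts also hold for $\tau_B^\circ$.
\end{theorem}

Part (i) gives the almost-sure limit $1/(1+m)$ by the Borel--Cantelli lemma. For (ii), we couple the two leads within a random distance of typical order $L$. We then show that the Gaussian lead rarely falls within that distance of a threshold, although the distance and the lead are dependent (proofs: Appendix~\ref{app:upper}).

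\paragraph{Why two logarithms?}
Counts of rare answers have heavier upper tails than Gaussian variables. Many rare answers can therefore raise the second-largest count by order $\log\lambda$ relative to its prediction, against fluctuations of order $\sqrt\lambda$. When many answers compete for first place, the lead fluctuates on the smaller scale $\sqrt{\lambda/\log(e/p_1)}$. Two groups of such answers can be displaced from each other by order $\log(e/p_1)$, which gives the power $3/2$ (constructions: Appendix~\ref{app:lower}). In particular, the worst-case error tends to zero \emph{if and only if}
\[
Bp_1(1-p_1)/\log^3(e/p_1)\longrightarrow\infty .
\]

\subsection{Ties Reshape the Limit}

For a fixed law, define
\[
\Gamma=\begin{cases}
Z_1-\max_{a\in\U:\,p_a=p_2}Z_a,&m>0,\\[2pt]
\lead\bigl((Z_a)_{a\in\U:\,p_a=p_1}\bigr),&m=0.
\end{cases}
\]

\begin{corollary}[All fixed-law limits]
\label{cor:limit}
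Fix $p$ with $0<p_1<1$. The Kolmogorov distance between
\[
\frac{\tau_B-B/(1+m)}{\sqrt B}\qquad\text{and}\qquad-\frac{\Gamma}{(1+m)^{3/2}}
\]
lies between $c/\sqrt B$ and $C_p/\sqrt B$, where $C_p$ depends only on $p$. All moments converge. The same holds for $\tau_B^\circ$.
\end{corollary}

With a unique mode and runner-up, $\Gamma\sim\mathcal N(0,p_1+p_2-m^2)$, which is the limit of \citet{li}. With a unique mode and $k$ tied runners-up,
\[
\E\tau_B=\frac B{1+m}+\frac{\sqrt{Bp_2}}{(1+m)^{3/2}}\,\E\max_{i\le k}g_i+o(\sqrt B).
\]
With $k$ tied modes, $(B-\tau_B)/\sqrt{Bp_1}$ converges in law to the difference between the two largest of $k$ independent standard normals (proof: Appendix~\ref{app:rest}).

\subsection{Diffuse Response Laws}

Define the tie-adjusted lead
\[
G(v)=\max\Bigl\{0,\ \max_w\min_{a\ne w}\bigl(v(w)-v(a)-\delta_{a,w}\bigr)\Bigr\}.
\]

\begin{proposition}[Poisson savings]
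\label{prop:sparse}
Let $\Pi$ have independent coordinates $\Pi_a\sim\Po(Bp_a)$. For every $p$ and $B$, the total variation distance between $B-\tau_B$ and $G(\Pi)$ is at most $C(Bp_1+\log(eB))/\sqrt B$.
\end{proposition}

For a diffuse law, the lead seldom changes during the last $\sqrt B$ calls (proof: Appendix~\ref{app:rest}). This accounts for the remaining regimes. Suppose that $B\to\infty$ while $R(B,p_1)$ stays bounded away from zero. If $p_1\le1/2$, then $Bp_1=O(\log^3B)$ and the Poisson error is $O(B^{-1/2}\log^3B)$. If $p_1>1/2$, the expected number of nonmodal calls is bounded, so $\tau_B-B/2$ is bounded in probability.

\section{Optimality among Sequential Procedures}

\citet[Remark 5.2]{li} observe that a rule cannot stop before $\tau_B$ if it must agree with the full vote on every continuation. A user who trusts the iid model might ask only for equal accuracy. Such a user could try to stop earlier on easy trajectories and compensate with more than $B$ calls on hard ones.

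A \emph{sequential procedure} reads iid calls from an unknown law and has an independent random seed. It stops at an almost surely finite time $T$ and returns $Y\in\U\cup\{\bot\}$. There is no cap on $T$ and no restriction on the output rule. Let $f_y(p)$ be the probability that $B$-call plurality returns $y$, which is its accuracy when $y$ is gold.

\begin{theorem}[No earlier stop at equal accuracy]
\label{thm:optimal}
Suppose that a sequential procedure satisfies $\Pr_p(Y=y)\ge f_y(p)$ for every law $p$ and every answer $y$. Then $T\ge\tau_B$ almost surely under every law.
\end{theorem}

The hypothesis fixes the output law, apart from the all-abstention event, and does not ask for agreement with plurality on any given trajectory. Locking satisfies it. Hence Theorem~\ref{thm:main} describes the smallest possible cost distribution in this class. The proof shows that returning $y$ at one uncertified prefix makes $y$ too likely under a suitably unbalanced law (Appendix~\ref{app:rest}).

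\section{Conclusion}

The lead of the vote counts gives a lock-time law that holds across ties, near-ties and infinite answer sets. We determined the exact worst-case order of its Gaussian approximation error and described the diffuse laws for which a Poisson approximation takes over. The lock time is also the least cost of matching fixed-budget plurality for every iid law and gold answer.

\begin{thebibliography}{99}\small
\bibitem[Aggarwal et~al.(2023)]{asc} P.~Aggarwal, A.~Madaan, Y.~Yang, and Mausam. Let's sample step by step: Adaptive-consistency for efficient reasoning and coding with LLMs. \emph{EMNLP}, 2023.
\bibitem[Alling(1963)]{alling} D.~W. Alling. Early decision in the Wilcoxon two-sample test. \emph{J. Amer. Statist. Assoc.}, 58, 1963.
\bibitem[arXiv:2612.47133(2026)]{power} Exact probability powering from samples alone at the collision scale. Preprint, arXiv:2612.47133.
\bibitem[Barbour and Hall(1984)]{bh} A.~D. Barbour and P.~Hall. On the rate of Poisson convergence. \emph{Math. Proc. Cambridge Philos. Soc.}, 95, 1984.
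\bibitem[Bechhofer and Kulkarni(1984)]{bk} R.~E. Bechhofer and R.~V. Kulkarni. Closed sequential procedures for selecting the multinomial events which have the largest probabilities. \emph{Comm. Statist. Theory Methods}, 13, 1984.
\bibitem[Carter and Pollard(2004)]{cp} A.~Carter and D.~Pollard. Tusn\'ady's inequality revisited. \emph{Ann. Statist.}, 32, 2004.
\bibitem[Chernozhukov et~al.(2015)]{cck} V.~Chernozhukov, D.~Chetverikov, and K.~Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probab. Theory Related Fields}, 162, 2015.
\bibitem[Chernozhukov et~al.(2026)]{cckk} V.~Chernozhukov, D.~Chetverikov, K.~Kato, and Y.~Koike. Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474, 2026.
\bibitem[Hellerstein et~al.(2024)]{hls} L.~Hellerstein, N.~Liu, and K.~Schewior. Quickly determining who won an election. arXiv:2401.10476, 2024.
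\bibitem[Huang et~al.(2026)]{hmz} J.~Huang, W.~Ma, and Z.~Zhou. Optimal Bayesian stopping for efficient inference of consistent LLM answers. arXiv:2602.05395, 2026.
\bibitem[Huffman(1952)]{huffman} D.~A. Huffman. A method for the construction of minimum-redundancy codes. \emph{Proc. IRE}, 40, 1952.
\bibitem[Koml\'os et~al.(1975)]{kmt} J.~Koml\'os, P.~Major, and G.~Tusn\'ady. An approximation of partial sums of independent RV's, and the sample DF. I. \emph{Z. Wahrsch. Verw. Gebiete}, 32, 1975.
\bibitem[Li and Li(2026)]{li} S.~Li and J.~Li. From discovery to decision: Finite-budget recoverability in LLM voting. arXiv:2610.01014, 2026.
\bibitem[Lopes et~al.(2020)]{llm} M.~E. Lopes, Z.~Lin, and H.-G. M\"uller. Bootstrapping max statistics in high dimensions: Near-parametric rates under weak variance decay and application to functional and multinomial data. \emph{Ann. Statist.}, 48, 2020.
\bibitem[Mallows(1968)]{mallows} C.~L. Mallows. An inequality involving multinomial probabilities. \emph{Biometrika}, 55, 1968.
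\bibitem[Massart(1990)]{massart} P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.}, 18, 1990.
\bibitem[Morina et~al.(2019)]{dice} G.~Morina, K.~{\L}atuszy\'nski, P.~Nayar, and A.~Wendland. From the Bernoulli factory to a dice enterprise via perfect sampling of Markov chains. arXiv:1912.09229, 2019.
\bibitem[Song and Feng(2026)]{sf} F.~Song and L.~Feng. High dimensional bootstrap and asymptotic expansion for the $k$-th largest coordinate. arXiv:2604.04785, 2026.
\bibitem[Wang et~al.(2023)]{wang} X.~Wang et al. Self-consistency improves chain of thought reasoning in language models. \emph{ICLR}, 2023.
\bibitem[Zubkov and Serov(2012)]{zs} A.~M. Zubkov and A.~A. Serov. A full proof of universal inequalities for the distribution function of the binomial law. arXiv:1207.3838, 2012.
\end{thebibliography}

\appendix

\section{Related Work}

\paragraph{Curtailment and lock times.}
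Stopping a fixed-sample decision once it is forced is classical \citep{alling}, including for multinomial selection \citep{bk}. \citet{hls} optimize the order in which heterogeneous votes are inspected. The closest result is Theorem~5.3 of \citet{li}, whose fluctuation argument follows one random walk between the mode and the runner-up. We keep their certificate and their device of inverting a monotone process, and apply it to the lead over all answers.

\paragraph{High-dimensional Gaussian approximation.}
\citet{cckk} obtain a sharp bound for rectangles in dimension $K$, of order $\log^{3/2}(eK)$ times the envelope of the standardized summands. For vote counts, that envelope depends on the smallest positive probability. Moreover, a large lead is a union of polyhedra, one for each possible leader, so a direct application pays for their number. \citet{llm} treat multinomial maxima under variance decay, and \citet{sf} study the $k$th largest coordinate of a sum. Our coupling adapts the recursive quantile construction of \citet{kmt} to the tree of \citet{huffman}. The anti-concentration step is a weighted version of the decomposition by maximal coordinate in \citet{cck}. Skewness is a known source of $\log^{3/2}$ lower bounds for maxima \citep[see][]{cckk}. A common displacement cancels in the lead, which is why our construction uses two groups.

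\paragraph{Statistical stopping and exact simulation.}
Adaptive self-consistency and Bayesian stopping aim to identify the mode at a chosen confidence \citep{asc,hmz}, and need not reproduce plurality's output law. Reproducing a prescribed law from samples is the subject of Bernoulli factories and dice enterprises \citep{dice}. The proof of Theorem~\ref{thm:optimal} compares the probability of one stopping history with the target near the boundary of the simplex. The same principle gives a collision lower bound for probability powering in \citet{power}. Our choice of vanishing rates recovers the full certificate, including ties and abstentions.

\section{The Uniform Law: Coupling and Upper Bounds}
\label{app:upper}

Write $\varphi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and tail. The proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:limit} use only Lemma~\ref{lem:sandwich} and the integrality of the lock time, so they cover both stopping rules.

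\subsection{Reduction to the Lead and Concentration}
\label{app:conc}

\begin{proof}[Proof of Lemma~\ref{lem:sandwich}]
A lead of at least $B-n+1$ implies \eqref{eq:cert} and the open-universe condition. The middle inclusion holds by definition. One call lowers the lead by at most one, so $N+\lead(V_N)$ is nondecreasing. It is at least $B$ at $N=\tau_B$, which gives the last inclusion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Label the symbols by integers. The uniform distance $D_n$ between the empirical and true distribution functions satisfies $\Pr(D_n\ge s)\le2e^{-2ns^2}$ \citep{massart}. Each count is within $2nD_n$ of its mean, so
\begin{equation}
\Pr\{|\lead(V_n)-nm|\ge t\}\le2e^{-t^2/(8B)}\qquad(1\le n\le B).
\label{eq:dkw}
\end{equation}
Put $x_0=B/(1+m)$. If $\tau_B\ge x_0+t+1$, Lemma~\ref{lem:sandwich} at $n=\lceil x_0+t\rceil$ gives $\lead(V_n)\le B-n\le nm-t$. If $\tau_B\le x_0-t-1$, the lemma at $n=\lfloor x_0-t\rfloor$ gives $\lead(V_n)\ge B-n\ge nm+t$. Apply \eqref{eq:dkw} in each case.
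\end{proof}

\subsection{Coupling Counts along a Huffman Tree}

We need a form of Tusn\'ady's inequality \citep[see][]{cp} for arbitrary success probability. For $N\ge1$, $\theta\in(0,1)$ and $y\in[0,N]$, define the increasing function
\[
\psi(y)=\operatorname{sgn}(y-N\theta)\Bigl(2y\log\frac y{N\theta}+2(N-y)\log\frac{N-y}{N(1-\theta)}\Bigr)^{1/2}.
\]
The theorem of \citet{zs} gives
\begin{equation}
\Phi(\psi(k))\le\Pr\{\Bin(N,\theta)\le k\}\le\Phi(\psi(k+1))\qquad(k=0,\ldots,N-1).
\label{eq:zs}
\end{equation}
Their statement has $(1-\theta)^N$ and $1-\theta^N$ in place of $\Phi(\psi(0))$ and $\Phi(\psi(N))$. It implies \eqref{eq:zs} because $\bar\Phi(u)\le e^{-u^2/2}$ for $u\ge0$.

\begin{lemma}[Binomial quantiles]
\label{lem:quantile}
For $N\ge0$ and real $\xi$, let $Q$ be the least integer $k$ with $\Pr\{\Bin(N,\theta)\le k\}\ge\Phi(\xi)$. With $s^2=N\theta(1-\theta)$, we have $|Q-N\theta-s\xi|\le1+\xi^2$.
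\end{lemma}

\begin{proof}
Assume $N\ge1$. Let $y$ solve $\psi(y)=\xi$, taking the nearer endpoint if $\xi$ is outside the range of $\psi$. By \eqref{eq:zs}, $|Q-y|\le1$. It remains to prove $|D-s\xi|\le\xi^2$ for $D=y-N\theta$. By symmetry we may take $\xi>0$.

Taylor's theorem applied to $\psi^2$ gives $D=s'\psi(y)$, where $s'^2=N\theta'(1-\theta')$ for some $\theta'\in(\theta,y/N)$. In particular, $|s'^2-s^2|\le D$. If $\psi(y)=\xi$, then $|s'-s|\le D/s'=\xi$, as required. Otherwise $y=N$, $\psi(y)<\xi$ and $D=N(1-\theta)\ge\max(s^2,s'^2)$. Then $D\le\sqrt D\,\xi$, so $D$ and $s\xi$ both lie in $[0,\xi^2]$.
\end{proof}

Fix $n$. For a set $S$ of symbols, let $V(S)$ count the first $n$ calls that fall in $S$. Put $Z(S)=\sum_{a\in S}Z_a$, which converges in $L^2$, and $X(S)=np(S)+\sqrt nZ(S)$.

\begin{lemma}[Tree coupling]
\label{lem:tree}
Partition $\U\cup\{\bot\}$ into $k<\infty$ cells. There is a coupling under which every cell satisfies
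\[
|V(S)-X(S)|\le22(1+M_0^2),
\]
where $M_0$ is the largest absolute value of at most $2k$ linear functionals of $Z$, each of variance at most one.
\end{lemma}

\begin{proof}
Discard null cells. Build a binary tree by repeatedly merging the two lightest sets. When a set $S$ is merged, all sets outside that merger have mass at least $p(S)$. Its grandparent, if it has one, therefore has mass at least $2p(S)$.

For an internal node $P$ with children $S,S'$, put
\[
\theta=\frac{p(S)}{p(P)},\qquad
\xi_P=\frac{Z(S)-\theta Z(P)}{\sqrt{p(P)\theta(1-\theta)}},\qquad
\zeta_P=\frac{Z(P)}{\sqrt{p(P)}}.
\]
The functions $(\one_S-\theta\one_P)/\sqrt{p(P)\theta(1-\theta)}$ are centered and orthonormal in $L^2(p)$. Hence the $\xi_P$ are independent standard normals. Let $M_0$ be the maximum of all $|\xi_P|$ and $|\zeta_P|$.

Give the root count $n$. Recursively, let $V(S)$ be the quantile of $\Bin(V(P),\theta)$ at $\Phi(\xi_P)$, and let $V(S')=V(P)-V(S)$. Since $V(P)$ depends only on the variables of strict ancestors, the cell counts are multinomial. Distribute the calls within each cell using independent randomness.

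Let $r=V-X$ and $\nu=np(P)$, so that $V(P)-\nu=\sqrt\nu\,\zeta_P+r(P)$. The number $D=|\sqrt{V(P)}-\sqrt\nu|$, if positive, satisfies $D\le M_0+|r(P)|/D$. Thus $D\le M_0+\sqrt{|r(P)|}$. Put $A=1+M_0^2$. Lemma~\ref{lem:quantile} gives $r(S)=\theta r(P)+\eta$ and $r(S')=(1-\theta)r(P)-\eta$, where
\[
|\eta|\le A+\tfrac12M_0D\le3A+\tfrac1{10}|r(P)|.
\]
Two consecutive mass ratios have product at most $1/2$. A node $S$ with grandparent $P'$ therefore satisfies $|r(S)|\le0.71|r(P')|+6.3A$. The error is zero at the root and at most $3A$ at depth one. Induction gives $|r(S)|\le22A$.
\end{proof}

\subsection{Comparing the Two Leads}

Let $L_n,\lambda_n$ be $L,\lambda$ with $n$ in place of $B$, and put $\varepsilon_n=L_n\sqrt{\log(eh)/\lambda_n}$.

\begin{proposition}[Lead comparison]
\label{prop:lead}
For every integer $n\ge1$ and real $d$,
\[
|\Pr\{\lead(V_n)\ge d\}-\Pr\{\lead(X_n)\ge d\}|+\Pr\{|\lead(X_n)-d|\le5\}\le C\varepsilon_n.
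\]
\end{proposition}

\begin{proof}
We may assume $\lambda_n\ge1$. Write $V=V_n$ and $X=X_n$, with coordinates $V(a)$ and $X(a)$. Put $\beta=\max(p_2,1/n)\le p_1$.

\emph{Grouping rare answers.} Call an answer $a\notin\{1,2\}$ light if $p_a<\beta/4$. Pack the light answers greedily into blocks of mass at most $\beta/2$, all but at most one of mass at least $\beta/4$. Make every other symbol a singleton cell. With
\[
J=\sum_{a\in\U\setminus\{1\}}p_a/\beta\le\min\{K,(1-p_1)/\beta\},
\]
there are at most $4J+4$ cells. Apply Lemma~\ref{lem:tree}. Let $M$ be the supremum of $M_0$, of $|Z_1|/\sqrt{p_1}$, of $|Z_a|/\sqrt\beta$ over answers $a\ne1$, and of $|Z(S)|/\sqrt\beta$ over blocks.

The Gaussian variables defining $M$ have variances at most one, with sum at most $10J+9\le10e^{L_n}$. Summing their moments gives $\E M^{2j}\le10e^{L_n}(2j)^j$ for integers $j\ge1$. The choice $j=\lceil L_n\rceil+1$ yields
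\begin{equation}
(\E M^4)^{1/2}\le CL_n.
\label{eq:moment}
\end{equation}

\emph{A pathwise bound.} Put $A=1+M^2$. Since $\sqrt yM\le y/4+M^2$, every light answer or block $S$ satisfies
\[
X(S)\le\tfrac34n\beta+M^2,\qquad\min\{X(1),X(2)\}\ge\tfrac34n\beta-1-M^2.
\]
A light coordinate of $X$ thus exceeds $\min\{X(1),X(2)\}$ by at most $2A$. A light count is at most the count of its block, so it exceeds $\min\{V(1),V(2)\}$ by at most $46A$. Capping the light coordinates at these minima has the same effect on the lead as deleting them. Deletion therefore changes the two leads by at most $4A$ and $92A$. The remaining coordinates of $V$ and $X$ differ by at most $22A$, so
\begin{equation}
|\lead(V)-\lead(X)|\le140A.
\label{eq:path}
\end{equation}
It now suffices to prove $\Pr\{|\lead(X)-d|\le140A\}\le C\varepsilon_n$.

\emph{Locating the leader.} Let $\mathcal H=\{a\in\U:p_a\ge p_1/2\}$. If $\|Z\|_\infty<\sqrt np_1/4$, with the norm taken over $\U$, the maximum of $X$ is attained in $\mathcal H$. Since $\|Z\|_\infty\le\sqrt{p_1}M$, Markov's inequality bounds the probability of the opposite event by $4\E M/\sqrt{np_1}\le C\varepsilon_n$.

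\emph{Weighted anti-concentration.} For $w\in\mathcal H$, put
\[
\gamma_w=\frac{Z_w}{\sqrt{p_w(1-p_w)}},\quad
s_w=\sqrt{np_w(1-p_w)}\ge\sqrt{\lambda_n/2},\quad
D_w=X(w)-\sup_{a\ne w}X(a).
\]
Condition on the Gaussian component orthogonal to $\gamma_w$, and view all variables as functions of $t=\gamma_w$. The coordinate $X(w)$ has slope $s_w$. Every other coordinate is nonincreasing, because its covariance with $X(w)$ is nonpositive. Hence $D_w$ increases at rate at least $s_w$. Also, $M$ is $1$-Lipschitz in $t$, because its defining variables have variance at most one. In particular $\Pr(D_w=0)=0$. The events $E_w=\{D_w>0\}$ are disjoint, and $\lead(X)=D_w$ on $E_w$.

For an integer $u\ge0$, let $y_u=140(1+(u+1)^2)$. The set of $t$ for which
\[
D_w>0,\qquad|D_w-d|\le y_u,\qquad u\le M<u+1
\]
has Lebesgue measure at most $2y_u/s_w$. For each such $t$, the conditions $D_w>0$ and $u-1\le M<u+2$ hold throughout $[t,t+1]$. Moreover,
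\[
\varphi(t)\le3\int_t^{t+1}(1+|s|)\varphi(s)\,ds.
\]
For $t\ge0$ this follows from $\int_t^{t+1}s\varphi(s)\,ds\ge(1-e^{-1/2})\varphi(t)$. For $t<0$ it follows from $\varphi(s)\ge e^{-1/2}\varphi(t)$ on $[t,t+1]$. Integrating over the set of $t$ and removing the conditioning gives
\[
\Pr\{E_w,\ |D_w-d|\le y_u,\ u\le M<u+1\}
\le\frac{6y_u}{s_w}\,\E\bigl[(1+|\gamma_w|)\one\{E_w,\ u-1\le M<u+2\}\bigr].
\]
Each value of $M$ belongs to at most three of these windows, and $y_u\le CA$ on each. The sum over $u$ and $w$ is therefore at most
\[
\frac C{\sqrt{\lambda_n}}\,\E\Bigl[A\Bigl(1+\max_{w\in\mathcal H}|\gamma_w|\Bigr)\Bigr]\le C\varepsilon_n,
\]
by Cauchy--Schwarz, \eqref{eq:moment} and $\E\max_{\mathcal H}\gamma_w^2\le C\log(eh)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and the upper bound in (iii)]
We may assume $\lambda\ge4$, so $B\ge16$. For $x\in[B/3,B]$, let $n=\lfloor x\rfloor\ge B/4$. Then $\varepsilon_n\le2\varepsilon_B$, and Lemma~\ref{lem:sandwich} and Proposition~\ref{prop:lead} give
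\[
\Pr(\tau_B\le x)=F_B(n)+O(\varepsilon_B).
\]
Except with probability $1/n$, we have $\|Z\|_\infty\le\sqrt n$. In that case $x+\lead(X_x)$ and $n+\lead(X_n)$ differ by at most $4$. Proposition~\ref{prop:lead} therefore also gives $F_B(x)=F_B(n)+O(\varepsilon_B)$.

For $x<B/3$, locking is impossible and $F_B(x)\le\Pr\{2\sqrt B\|Z\|_\infty\ge B/3\}\le36/B$. For $x>B$, both probabilities equal one. This proves (ii).

If $h\ge2$, then $p_2\ge p_1/2$ and $h\le2/p_1$, so $L$ and $\log(eh)$ are at most $C\log(e/p_1)$. If $h=1$, use $L\le\log(e+\lambda/p_1)\le\log(e+\lambda)+\log(e/p_1)$. Together with $\Delta_B\le1$, these give the upper bound in (iii).
\end{proof}

\section{Sharpness: Constructions and Lower Bounds}
\label{app:lower}

Put $z=\min\{\tfrac12\sqrt{\log(e/\alpha)},\lambda^{1/6}\}$, so that
\[
R(B,\alpha)\le\frac{8z^3+\log(e+\lambda)}{\sqrt\lambda}.
\]
If the lower bound in Theorem~\ref{thm:main}(iii) failed, the ratio of the worst error to $R$ would tend to zero along a sequence of pairs $(B,\alpha)$. After passing to a subsequence, one of three cases holds: $\lambda$ is bounded; $\lambda\to\infty$ and $z^3\le\log\lambda$; or $\lambda\to\infty$ and $z^3>\log\lambda$. We exclude them in turn, taking limits along the subsequence. In every construction, unassigned mass goes to $\bot$.

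\subsection{Bounded Variance}

Take two answers with probabilities $\alpha$ and $0$. Then $\lead(V_n)=V_n(1)$ has variance at most $\lambda$. Using Chebyshev's inequality in place of \eqref{eq:dkw} shows that $|\tau_B-B/(1+\alpha)|<2\sqrt\lambda+1$ with probability at least $1/2$. Hence $\tau_B$ has an atom of mass at least $c/(1+\sqrt\lambda)$. The function $F_B(x)=\Pr\{|x\alpha+\sqrt xZ_1|\ge B-x\}$ is continuous for $x>0$, so $\Delta_B$ is at least half this mass. This excludes the first case.

\subsection{Many Rare Rivals}

We show that an error of $c\log\lambda/\sqrt\lambda$ is attainable whenever $\lambda\to\infty$, which excludes the second case. Put
\[
n=\lfloor B/(1+\alpha)\rfloor,\qquad d=B-n=n\alpha+O(1),\qquad
k=\lceil\sqrt\lambda\rceil,\qquad\mu=\frac{\log k}{100}.
\]
Eventually $s^2=n\alpha(1-\alpha)\in[\lambda/3,\lambda]$. Take one answer of probability $\alpha$ and $k$ rivals of probability $\mu/n$. Since $k\mu=o(\lambda)$, this is eventually a valid law with $p_1=\alpha$.

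Some Gaussian rival exceeds $21\mu$ with probability at most $ke^{-200\mu}=1/k$. Thus
\[
F_B(n)\ge\bar\Phi(21\mu/s)-O(\lambda^{-1/2}).
\]
For a rival's true count, Stirling's formula and $\mu^2=o(n)$ give
\[
\Pr\{V_n(a)=\lceil30\mu\rceil\}=\exp\{-(30\log30-29)\mu+O(\log\mu)\}\ge e^{-75\mu}=k^{-3/4}.
\]
For multinomial counts, a joint lower-tail probability is at most the product of its marginals \citep{mallows}. All rivals are therefore below $30\mu$ with probability at most $e^{-k^{1/4}}$. A rival can lead by $d$ only if the rivals receive at least $d$ votes in total. By the second moment, this has probability $O(k^2\mu^2/\lambda^2)=o(\lambda^{-1/2})$. Lemma~\ref{lem:sandwich} and the classical Berry--Esseen bound for $V_n(1)$ now yield
\[
\Pr(\tau_B\le n)\le\Pr\{V_n(1)\ge d+30\mu\}+o(\lambda^{-1/2})\le\bar\Phi(30\mu/s)+O(\lambda^{-1/2}).
\]
Since $\mu\to\infty$ and $\mu/s\to0$, subtraction gives $\Delta_B\ge c\mu/s\ge c\log\lambda/\sqrt\lambda$.

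\subsection{Two Groups of Potential Leaders}

In the third case, $z\to\infty$ and $\alpha\le e^{1-4z^2}\to0$. Put
\[
d=\lceil\sqrt\lambda/z\rceil,\qquad n=B-d,\qquad\mu=\mu_1=n\alpha\sim\lambda,\qquad\varepsilon=z^3/\sqrt\mu.
\]
Eventually $\varepsilon\le2$. We must obtain an error of at least $c\varepsilon$. Define $\mu_2$ by
\[
\mu_2+2z\sqrt{\mu_2}=\mu+z\sqrt\mu,
\]
so that $0<\mu-\mu_2\le z\sqrt\mu$. For $j=1,2$, take $k_j=\lceil1/\bar\Phi(jz)\rceil$ answers of probability $\mu_j/n$. Their number is $k=k_1+k_2=e^{(2+o(1))z^2}$, and their total probability is $\rho\le k\alpha\to0$. We first compare independent counts and then restore their dependence.

\paragraph{Independent counts.}
In model $\mathrm P$, counts of type $j$ are independent $\Po(\mu_j)$ variables. In model $\mathrm N$, they are independent $\mathcal N(\mu_j,\mu_j)$ variables. We claim that
\begin{equation}
\Pr\nolimits_{\mathrm P}(\lead\ge d)-\Pr\nolimits_{\mathrm N}(\lead\ge d)\le-c\varepsilon.
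\label{eq:indep}
\end{equation}

For $x=\mu_j+u\sqrt{\mu_j}$ and $1\le u\le4\mu^{1/6}$, both ratios
\begin{equation}
\frac{\sqrt{\mu_j}\Pr\{\Po(\mu_j)=\lfloor x\rfloor\}}{\varphi(u)},\quad
\frac{\Pr\{\Po(\mu_j)>x\}}{\bar\Phi(u)}
\quad\text{equal}\quad
\exp\Bigl\{\frac{u^3}{6\sqrt{\mu_j}}+O\Bigl(\frac u{\sqrt\mu}\Bigr)\Bigr\}.
\label{eq:cramer}
\end{equation}
The first estimate is Stirling's formula. For the second, take the Poisson limit in \eqref{eq:zs}. At $\lfloor x\rfloor$ and $\lfloor x\rfloor+1$, the limiting $\psi$ equals $u-u^2/(6\sqrt{\mu_j})+O(\mu^{-1/2})$. Then use $(\log\bar\Phi)'(u)=-u+O(1/u)$.

Parametrize the leading count by $x(t)=\mu+z\sqrt\mu+t\sqrt\mu/z$. Its standardized value for type $j$ is $jz+(t/z)\sqrt{\mu/\mu_j}$. Subtracting $d$ from $x(t)$ shifts $t$ by $dz/\sqrt\mu\to1$. In either model, let $D_j(t)$ be $k_j\sqrt\mu/z$ times the density of a type-$j$ count at $x(t)$, using the mass at $\lfloor x(t)\rfloor$ in model $\mathrm P$. Let $U_j(t)$ be the probability that this count exceeds $x(t)-d$. Decomposing by the leader gives the exact formula
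\begin{equation}
\Pr(\lead\ge d)=\sum_{j=1}^2\int_{\mathbb R}D_j(t)H_j(t)\,dt,\qquad
H_j=\prod_{i=1}^2(1-U_i)^{k_i-\one\{i=j\}}.
\label{eq:integral}
\end{equation}

On $I=[-z^2/2,\,z\mu^{1/6}]$, the standardized values of $x(t)$ and $x(t)-d$ lie in $[z/3,4\mu^{1/6}]$ and are at most $Cz(1+|t|)$. Three facts follow on $I$.
\begin{itemize}
\item[(a)] By \eqref{eq:cramer}, the ratios $D_j^{\mathrm P}/D_j^{\mathrm N}$ and $U_j^{\mathrm P}/U_j^{\mathrm N}$ lie in $[c,C]$ and differ from one by at most $C\varepsilon(1+|t|)^3$. For fixed $t$, both equal $\exp\{(j^3/6+o(1))\varepsilon\}$.
\item[(b)] Since $\bar\Phi(u)\sim\varphi(u)/u$, we have $D_j^{\mathrm N}(t)\to je^{-jt}$ and $k_jU_j^{\mathrm N}(t)\to e^{-j(t-1)}$. Both are at most $C(e^{-t}+e^{-3t})$.
\item[(c)] Since $\varphi(u)/\bar\Phi(u)\ge u$, we have $\bar\Phi(z+t/z)\ge e^{-t/2}\bar\Phi(z)$ for $t\le0$ in $I$. For these $t$, both models satisfy $k_1U_1(t)\ge ce^{-t/2}$, even without the shift by $d$.
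\end{itemize}

The part of \eqref{eq:integral} to the left of $I$ requires all counts to be at most $x(-z^2/2)$. By (c), it is at most $\exp(-ce^{z^2/4})$. The part to the right is at most
\[
\sum_jk_jU_j(z\mu^{1/6})\le C\sum_jk_j\bar\Phi(jz+\mu^{1/6}/2)\le Ce^{-\mu^{1/3}/8}.
\]
Because $\log\lambda<z^3$, both parts are $o(1/\lambda)=o(\varepsilon)$.

On $I$, facts (a)--(c) and the mean value theorem for $H_j$ give the integrable bound
\[
\varepsilon^{-1}|D_j^{\mathrm P}H_j^{\mathrm P}-D_j^{\mathrm N}H_j^{\mathrm N}|
\le C(1+|t|)^3(e^{-t}+e^{-6t})\exp(-ce^{-t/2}).
\]
Define
\[
\chi_j(s,t)=je^{j^3s/6-jt}\exp\Bigl\{-\sum_{i=1}^2e^{i^3s/6-i(t-1)}\Bigr\},\qquad
\Psi(s)=\sum_{j=1}^2\int_{\mathbb R}\chi_j(s,t)\,dt.
\]
For fixed $t$, facts (a) and (b) give $D_j^{\mathrm N}H_j^{\mathrm N}\to\chi_j(0,t)$ and
\[
\log\frac{D_j^{\mathrm P}H_j^{\mathrm P}}{D_j^{\mathrm N}H_j^{\mathrm N}}
=\frac{j^3\varepsilon}6-\sum_{i=1}^2e^{-i(t-1)}\bigl(e^{i^3\varepsilon/6}-1\bigr)+o(\varepsilon).
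\]
The right side is $O(\varepsilon)$, so the difference of the two integrands is $\chi_j(\varepsilon,t)-\chi_j(0,t)+o(\varepsilon)$. The derivatives $\partial_s\chi_j$ have an integrable envelope for $s\in[0,2]$. By dominated convergence, the left side of \eqref{eq:indep} equals $\Psi(\varepsilon)-\Psi(0)+o(\varepsilon)$.

The substitution $y=e^{s/6-(t-1)}$ gives
\[
\Psi(s)=\int_0^\infty(e^{-1}+2e^{s-2}y)e^{-y-e^sy^2}\,dy
=e^{-2}+(e^{-1}-e^{-2})\int_0^\infty e^{-y-e^sy^2}\,dy.
\]
Thus $\Psi'\le-c$ on $[0,2]$, which proves \eqref{eq:indep}.

\paragraph{Restoring dependence.}
Let $q=p/\rho$ be the law of a valid answer, $Z^q$ its Gaussian vector, and $s_0=n\rho\sim k\mu$. Let $Q(s)$ be the probability that $s$ calls from $q$ have lead at least $d$. For real $s$, put
\[
\widetilde Q(s)=\Pr\{\lead(sq+\sqrt{s_0}Z^q)\ge d\}.
\]
Conditioning on the sum of the answer coordinates gives
\begin{align*}
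\Pr\{\lead(V_n)\ge d\}&=\E Q(\Bin(n,\rho)),&
\Pr\nolimits_{\mathrm P}(\lead\ge d)&=\E Q(\Po(s_0)),\\
F_B(n)&=\E\widetilde Q(\mathcal N(s_0,s_0(1-\rho))),&
\Pr\nolimits_{\mathrm N}(\lead\ge d)&=\E\widetilde Q(\mathcal N(s_0,s_0)).
\end{align*}
By Chernoff bounds, each of the four mixing variables lies in $W=\{s:|s-s_0|\le\sqrt{s_0}\log\lambda\}$ with probability $1-o(1/\lambda)$.

We show that $Q$ and $\widetilde Q$ are constant on $W$ up to $O(\varepsilon)$. Put $s_1=\lfloor s_0\rfloor$. The coordinates of $q$ are at most $2/k$ and differ by at most $z\sqrt\mu/s_0$. Hence $\|Z^q\|_\infty\le k^{-1/4}$ except with probability $2ke^{-\sqrt k/4}=o(1/\lambda)$. On that event, for $s,s'\in W$, the vectors $s'q+\sqrt sZ^q$ and $s_1q+\sqrt{s_1}Z^q$ differ by a constant vector plus a vector of norm
\[
O(z^4k^{-1/2}+z^3k^{-1/4})=o(1).
\]
A constant vector does not affect the lead. For the law $q$ and integer sample sizes in $W$, the bound in Proposition~\ref{prop:lead} is $O(\log^{3/2}k/\sqrt\mu)=O(\varepsilon)$. Its two terms show that $Q$ and $\widetilde Q$ are within $O(\varepsilon)$ of $\Pr\{\lead(s_1q+\sqrt{s_1}Z^q)\ge d\}$ on $W$.

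The total variation distance between $\Bin(n,\rho)$ and $\Po(n\rho)$ is at most $\rho$ \citep{bh}. The distance between the two normal mixing laws also tends to zero. In each row of the display, the two probabilities therefore differ by $o(1)\cdot O(\varepsilon)+o(1/\lambda)=o(\varepsilon)$. Lemma~\ref{lem:sandwich} and \eqref{eq:indep} give
\[
\Pr(\tau_B\le n)-F_B(n)\le\Pr\{\lead(V_n)\ge d\}-F_B(n)\le-c\varepsilon.
\]
This excludes the third case and completes the proof of Theorem~\ref{thm:main}. \qed

\section{Limit Laws and Optimality: Proofs}
\label{app:rest}

\begin{proof}[Proof of Corollary~\ref{cor:limit}]
The masses $p_a$ accumulate only at zero. There is therefore a constant $c_p>0$ such that $\lead(X_x)=xm+\sqrt x\,\Gamma$ whenever $\|Z\|_\infty\le c_p\sqrt x$. For fixed $p$, the quantity $L$ is bounded in $B$ if $p_2>0$. If $p_2=0$, the lead of $V_n$ is binomial, and we use Lemma~\ref{lem:sandwich} with the classical Berry--Esseen bound in place of Theorem~\ref{thm:main}(ii). In both cases, uniformly for $x\in[B/3,B]$,
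\[
\Bigl|\Pr(\tau_B\le x)-\Pr\Bigl\{\Gamma\ge\frac{B-(1+m)x}{\sqrt x}\Bigr\}\Bigr|\le\frac{C_p}{\sqrt B}.
\]
Write $x=x_0+y\sqrt B$ with $x_0=B/(1+m)$. The threshold equals $-(1+m)^{3/2}y\sqrt{x_0/x}$, where $\sqrt{x_0/x}$ lies in $[c,C]$ and is $1+O(|y|/\sqrt B)$. The variable $\Gamma$ always equals one of finitely many nondegenerate centered Gaussian differences, so its density at $u$ is at most $C_pe^{-c_pu^2}$. Replacing $\sqrt{x_0/x}$ by one costs at most $C_py^2e^{-c_py^2}/\sqrt B$. Monotonicity extends the bound to all $x$, because $\Pr(\tau_B\le x)$ is zero at $B/3$ and one at $B$.

By Theorem~\ref{thm:main}(i), the integer variable $\tau_B$ has an atom of mass at least $c/\sqrt B$. The limit is continuous, which gives the lower bound. Part (i) also gives uniform integrability of every power of the normalized lock time.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sparse}]
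Assume $B\ge16$ and put $\eta=(Bp_1+\log(eB))/\sqrt B$. Jensen's inequality gives
\[
e^{\E\|V_N\|_\infty}\le1+\sum_a(e^{2Np_a}-1)\le1+2Ne^{2Np_1}.
\]
In a nonempty state, choose the winner and one rival attaining the minimum in $G$. Deleting a call that voted for neither leaves $G$ unchanged. By exchangeability, for $N\ge B/2$,
\begin{equation}
\Pr\{G(V_N)\ne G(V_{N-1})\}\le2\E\|V_N\|_\infty/N\le C\eta/\sqrt B.
\label{eq:change}
\end{equation}
Let $D=\lceil\sqrt B\rceil$. By \eqref{eq:change} and Markov's inequality, with probability at least $1-C\eta$ the process $G(V_N)$ is constant and smaller than $D$ on $[B-D,B]$. A prefix $N<B$ is certified exactly when the nondecreasing quantity $N+G(V_N)$ is at least $B$. On this event, therefore, $B-\tau_B=G(V_B)$.

For an independent $N'\sim\Po(B)$, the vector $V_{N'}$ has the law of $\Pi$. Since $\E|N'-B|\le\sqrt B$ and $\Pr(N'<B/2)\le4/B$, another use of \eqref{eq:change} gives $\Pr\{G(V_{N'})\ne G(V_B)\}\le C\eta$.
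\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
Replace the output $\bot$ by a fixed answer, which preserves the hypothesis. Since $\sum_yf_y(p)=1-p_\bot^B$, every law $p$ and answer $y$ satisfy
\begin{equation}
\Pr\nolimits_p(Y=y)\le1-\sum_{a\ne y}f_a(p)=f_y(p)+p_\bot^B.
\label{eq:dominate}
\end{equation}
Suppose that $T<\tau_B$ with positive probability under some law. There are countably many finite histories. Hence some uncertified history of length $N<B$ leads the procedure to stop and return an answer $y$ with probability $\omega>0$ over its seed. The number $\omega$ does not depend on the law. Let $v$ be the counts of this history, including abstentions. Since \eqref{eq:cert} fails for $y$, some $a\ne y$ satisfies
\[
N+v(y)-v(a)\le B+\delta-1,\qquad\delta=\delta_{a,y}.
\]
For small $t>0$, give $y$ probability $t^2$ and $\bot$ probability $t^{1+1/B}$. Give probability $t$ to each answer in the history other than $y$ and $a$, and all remaining mass to $a$. This one history contributes $(\omega+o(1))t^\gamma$ to $\Pr(Y=y)$, where
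\[
\gamma=N+v(y)-v(a)+v(\bot)/B<B+\delta.
\]
A length-$B$ sequence won by $y$ has counts $u$ with $u(y)-u(a)\ge\delta$. Its probability is at most $t^{B+u(y)-u(a)}\le t^{B+\delta}$. The support is finite and $p_\bot^B=t^{B+1}$, so the right side of \eqref{eq:dominate} is $O(t^{B+\delta})$ for fixed $B$. This is a contradiction as $t\downarrow0$.
\end{proof}

\paragraph{Scope.}
The probability statements assume iid calls, and the absolute constants are not optimized for small budgets. The lower bound in Theorem~\ref{thm:main}(iii) concerns the Gaussian prediction $F_B$ and does not exclude better approximations that use higher moments. Theorem~\ref{thm:optimal} requires equal accuracy for all laws and gold answers. It does not cover procedures that tolerate an additive loss or assume that gold is the mode.

\end{document}
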